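# Semi-supervised Learning Without a Cluster Assumption: Logarithmically Many Labels for Subgaussian Classes and Most Class Proportions

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for semi-supervised classification usually assume a link between the input distribution and the decision boundary. We show that for subgaussian classes no such link need be assumed, except at a small set of class proportions. Let the two class-conditional distributions on $\mathbb R^p$ be arbitrary, apart from having subgaussian tails about a common point. Fix the tail parameter, a norm bound, an accuracy $\varepsilon$ and a length $\delta$. Suppose the class proportion of the unlabeled sample avoids at most $6/\varepsilon$ intervals of length $\delta$, determined by the two distributions. Then $O(p)$ unlabeled and $O(\log p)$ labeled observations suffice to come within $\varepsilon$ of the best norm-bounded linear classifier, under the ψ-loss or any other bounded Lipschitz margin loss. Supervised learning needs order $p$ labels in the worst case. The result extends to Lipschitz functions of a fixed number of linear features. With polynomially many unlabeled observations, the method reduces to semidefinite programs of polynomial size. The orders $p$, $\log p$ and $1/\varepsilon$ are all optimal. The constants in the sample sizes come from a compactness argument and are not explicit.

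**Keywords:** class proportion, label complexity, large margins, smoothed analysis, subgaussian distributions

## 1. Introduction

Inputs are often cheap and labels expensive, and semi-supervised learning asks how many labels the inputs can replace. One observes $n_l$ labeled pairs $(X_i,Y_i)\in\mathbb R^p\times\{-1,1\}$ and, independently, $n_u$ unlabeled inputs. Write $P_+$ and $P_-$ for the laws of $X$ in the two classes. The unlabeled inputs are drawn from
$$P_\pi=\pi P_++(1-\pi)P_-,$$
where the proportion $\pi$ is unknown.

Large savings in labels are known under assumptions that tie the classes to visible features of $P_\pi$. These include identifiable mixtures (Castelli and Cover, 1995), cluster assumptions (Rigollet, 2007; Singh, Nowak and Zhu, 2008), compatibility of the target with the inputs (Balcan and Blum, 2010), and an empty band in a log-concave product distribution (Cao and Vempala, 2023). The transductive SVM (Vapnik, 1998) looks for a boundary with few inputs near it. The limits of what unlabeled data can do are studied by Ben-David, Lu and Pál (2008), Golovnev, Pál and Szörényi (2019) and Göpfert et al. (2019).

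Wang and Shen (2007) stressed that such assumptions can seldom be checked, and sought a method that discovers the relationship from data. Their method compares the grouping boundaries suggested by the unlabeled sample and lets the labels decide among them. Its improved rate still requires some grouping boundary to approximate the Bayes rule. Schölkopf et al. (2012) offered a different hypothesis, supported by a meta-analysis: unlabeled data can help when the label causes the input, so that $\pi$ is set independently of $(P_+,P_-)$. This raises the question of whether that independence alone can replace the cluster assumption.

We show that it can, under the tail condition
$$P_y\big(|v^T(X-x_0)|>t\big)\le 2e^{-t^2/(2\sigma^2)},\qquad |v|=1,\ t>0,\ y=\pm, \tag{1}$$
where the point $x_0$ is unknown. The classes may overlap, have dependent coordinates and any number of modes, and meet where the density is highest. With the tail parameter, margin scale and accuracy fixed, one procedure learns from $O(\log p)$ labels for every such pair and for most $\pi$. This is a smoothed analysis in the sense of Spielman and Teng (2004), in which only one number is perturbed. To our knowledge, no earlier result gives this saving without a structural assumption on the classes.

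The proof has three ingredients. The first is a moment representation of subgaussian vectors, derived from the theorems of van Handel (2025) and Hua, Song and Tudose (2026). The second splits every weight vector into a part that can be enumerated from unlabeled data and a part along which $P_\pi$ is conditionally Gaussian. The third, which is the main new idea, shows that a Gaussian part can conceal the label at only a few values of $\pi$.

Section 2 presents the methodology. Section 3 constructs candidate classifiers from unlabeled data, and Section 4 selects one with labeled data. Section 5 gives the learning theory and examples showing that it is sharp. Section 6 is a discussion, and the appendices contain the proofs.

## 2. Methodology

### 2.1 Proposed Methodology

We consider the class of decision functions
$$\mathcal F=\{x\mapsto g(W^Tx):\ W\in\mathbb R^{p\times r},\ \|W\|_F\le1,\ g\in\mathcal G\},$$
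where $\mathcal G$ is a family of $B$-Lipschitz functions on $\mathbb R^r$ that is closed under translation of the argument. Linear classification is the case $r=1$ with $g(z)=az+b$, $|a|\le B$, $b\in\mathbb R$. Larger $r$ covers, for example, networks with $r$ units in the first layer and bounded weights.

The risk is $R(f)=EL(Yf(X))$, for a 1-Lipschitz loss $L:\mathbb R\to[0,1]$. The main example is $L_\psi(z)=\min\{1,(1-z)_+\}$, which is half the ψ-loss of Shen et al. (2003) as used by Wang and Shen (2007). Its risk bounds the generalization error $GE(f)=P(Y\ne\mathrm{Sign} f(X))$ from above.

The unlabeled data will be used to build a list of polynomially many matrices. Every $W$ will be written as $M+U$, where $M$ is close to one of polynomially many known matrices and $U^TX$ behaves like Gaussian noise under $P_\pi$. We do not try to find $U$. We replace it by a random matrix $U'$ that produces noise with the same conditional variance.

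This replacement can destroy information. If $P_+$ and $P_-$ are the two halves of a standard Gaussian, then $P_{1/2}$ is Gaussian in every direction, including the one that determines the label. The next lemma limits how often this can happen.

Let $\mu$ be a nonzero finite measure on $\mathbb R^n$ with Fourier transform $\chi$, and write $\iota=\sqrt{-1}$. Let $J,H$ be $n\times r$ matrices, $b\in\mathbb R^r$ and $\Sigma=J^TH$. Call $(J,H,b)$ a *Gaussian factor* of $\mu$ if
$$\chi(\theta+Jt)=\chi(\theta)\exp\big(\iota t^Tb-\theta^THt-t^T\Sigma t/2\big)\quad\text{for all }\theta,t. \tag{2}$$
As shown in Appendix A, under the normalized measure $J^TZ$ is then $N(b,\Sigma)$ and is independent of $Z-H\Sigma^\dagger J^TZ$, where $\dagger$ denotes the pseudoinverse. *Resampling* the factor means applying the Markov kernel
$$z\mapsto z+H\Sigma^\dagger(\zeta-J^Tz),\qquad \zeta\sim N(b,\Sigma).$$

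**Lemma 1** *Let $\mu_+,\mu_-$ be finite measures on $\mathbb R^n$, not both zero, and let $\pi_1,\dots,\pi_K\in(0,1)$ be distinct. Suppose that each $\mu_i=\pi_i\mu_++(1-\pi_i)\mu_-$ has a Gaussian factor $(J_i,H_i,b_i)$. Let $\mu_y^{(i)}$ be the image of $\mu_y$ under resampling of the $i$th factor. Then, for $y=\pm$,*
$$\sum_{i=1}^K\sup_{E}\big|\mu_y^{(i)}(E)-\mu_y(E)\big|\le\mu_y(\mathbb R^n).$$

The factors may have different directions, means and variances, and the bound does not grow with $K$.

### 2.2 Connection with Existing Methods

Our list plays the role that grouping boundaries play in Wang and Shen (2007). It is generated by departures from Gaussianity, of which a low-density region is only one kind.

Exceptional proportions are familiar in more rigid models. For instance, a mixture of two translates of a symmetric density is identifiable unless $\pi\in\{0,1/2,1\}$ (Hunter, Wang and Hettmansperger, 2007). Under (1) the components are not identifiable, which is why we seek a list. Lu et al. (2019) show that two unlabeled samples with different known proportions determine the risk of every classifier, whereas one sample gives no such risk estimator. We use one sample, with unknown proportion, and a few labels.

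## 3. Constructing Candidates Through Semidefinite Programming

By Theorem 1.1 of van Handel (2025), there is a universal $\sigma_0\in(0,1]$ with the following property. If $X$ has mean zero and satisfies the tail bound in (1) with $x_0=0$ and $\sigma=\sigma_0$, then $E\phi(X)\le E\phi(N(0,I))$ for all convex $\phi$. In Sections 3 and 4 and Appendix A, we rescale the inputs so that $\sigma=\sigma_0/6$, and rescale $B$ accordingly.

Introduce variables $G\in\mathbb R^p$ and $\Gamma,\Lambda\in\mathbb R^{p\times p}$, and put $S=\Gamma\Gamma^T$. A *relaxation of order $k$* is a linear functional $\tilde E$ on polynomials of degree at most $4k+4$ in these variables such that, whenever the degrees permit,

- $\tilde E1=1$ and $\tilde Eq^2\ge0$;
- $\tilde E[q\,(\Gamma\Gamma^T+\Lambda\Lambda^T-I)]=0$ and $\tilde ES^2\preceq I$;
- $\tilde Eq(G)=Eq(N(0,I))$ for every even polynomial $q$.

These are semidefinite constraints of size $p^{O(k)}$.

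Let $\mathrm{He}_l(G)$ be the Hermite tensors, defined by $e^{a^TG-|a|^2/2}=\sum_l\langle \mathrm{He}_l(G),a^{\otimes l}\rangle/l!$. Write $\mathrm{He}(a_1,\dots,a_l)=\langle\mathrm{He}_l(G),a_1\otimes\dots\otimes a_l\rangle$. For $j\le k$, define the symmetric multilinear form
$$\tilde m(a_1,\dots,a_j)=\sum_{\mathcal M}\tilde E\Big[\prod_{\{s,t\}\in\mathcal M}a_s^TSa_t\cdot\mathrm{He}(a_s:s\text{ unmatched})\Big], \tag{3}$$
where $\mathcal M$ ranges over the partial matchings of $\{1,\dots,j\}$.

**Lemma 2** *Suppose that $X$, not necessarily centered, satisfies the tail bound in (1) with $x_0=0$ and $\sigma=\sigma_0$. For every $k$, some relaxation of order $k$ satisfies $\tilde m(a_1,\dots,a_j)=E\prod_s a_s^TX$ for all $j\le k$ and all $a_1,\dots,a_j$.*

Diakonikolas et al. (2024) first showed that sum-of-squares methods apply to all subgaussian laws, by certifying upper bounds on moments. Here we need the moments themselves.

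Put $\|q\|^2=\tilde Eq^2$. Let $\mathcal S$ be the Euclidean space spanned by the entries of $S$, modulo elements of norm zero. With $\|\cdot\|_*$ the nuclear norm, define
$$\Phi(A)=\mathrm{tr}(SA),\qquad \mathcal K=\{\Phi(A):\|A\|_*\le1\}\subset\mathcal S,\qquad S[\rho]=\tilde E[\rho S]\quad(\rho\in\mathcal S).$$
The algorithm has parameters $k$, $\xi$, $\eta$ and $T$. Let $d=\lceil1/\xi\rceil$, and let $\Pi_V$ denote projection onto a subspace $V$.

**Algorithm 1: (Candidate list)**

*Step 1. (Centering)* Let $c$ be the mean of half of the unlabeled sample. Subtract $c$ from the other half, and let $\hat E$ denote averaging over that half.

*Step 2. (Moment fit)* Find a relaxation of order $k$ that satisfies one of the following sets of constraints, for all $j\le k$. If there is none, return the list $\{0\}$.

- Version (a): $|\tilde m(v,\dots,v)-\hat E[v^TX]_T^j|\le\eta$ for all $|v|\le1$, where $[\cdot]_T$ clips to $[-T,T]$.
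- Version (b): the order-$j$ tensor $\tilde m$ is within $\eta$ of $\hat EX^{\otimes j}$ in Frobenius norm.

*Step 3. (Net)* Put $t=18\sqrt{2\log(2p)}/\eta^2$ and $q_0=e^{-t^2}/4$. Draw $\lceil q_0^{-1}\log(5/(q_0\delta))\rceil$ standard Gaussian vectors in $\mathcal S$, divide them by $t$, and project them onto $\mathcal K$. Call the resulting set $\mathcal N$.

*Step 4. (Subspaces)* Let $\mathcal D$ consist of the following subspaces of $\mathbb R^p$. If a matrix has fewer than $d$ eigenvectors, all are used.

1. For each product $q$ of at most $k$ elements of $\mathcal N$, including $q=1$, and each $1\le l\le k$, view $\tilde E[q\,\mathrm{He}_l(G)]$ as a $p\times p^{l-1}$ matrix. Take the span of its left singular vectors with singular value above $\eta$.
2. For each $\rho\in\mathcal N-\mathcal N$, take the span of the $d$ eigenvectors of $S[\rho]$ with largest absolute eigenvalues.
3. For each symmetric $r\times r$ array $(\rho_{ab})$ with entries in $\mathcal N-\mathcal N$, take the $d$ eigenvectors of the block matrix $(S[\rho_{ab}])$ with largest eigenvalues. Cut each into $r$ vectors in $\mathbb R^p$ and take the span of all of these.

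For a subspace $V$, let $V^+$ be spanned by the eigenvectors of $\tilde E[S\Pi_VS]$ with eigenvalue above $\eta^2$. Let $\mathcal V$ consist of all subspaces reached from $\{0\}$ by at most $\lceil\eta^{-2}\rceil$ moves $V\mapsto V+V^++D$, $D\in\mathcal D$.

*Step 5. (Candidates)* For each $V\in\mathcal V$, consider the matrices $M$ with $r$ columns in $V$ and $\|M\|_F\le1$. Round their coordinates in an orthonormal basis toward zero, to get a finite grid of matrices $M'$ with $\|M-M'\|_F\le\eta$ and $\|M'\|_F\le\|M\|_F$.

For each $M'$ and each $r\times r$ array $(\kappa_{ab})$ with entries in $\mathcal N$, minimize $\sum_{a,b}\|\Phi(A_{ab})-\kappa_{ab}\|^2$ over block matrices $A=(A_{ab})\in\mathbb R^{rp\times rp}$ with
$$0\preceq A\preceq I/d,\qquad \mathrm{tr}A\le1-\|M'\|_F^2. \tag{4}$$
Draw $U'$ with $\mathrm{vec}(U')\sim N(0,A)$. Add to the list the projection of $M'+U'$ onto the Frobenius unit ball.

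To describe what the algorithm achieves, call a matrix $F$ *$\xi$-diffuse* if $\|F\|_*\le1$ and $\|F\|_{op}\le\xi$. Let $M$ and $U$ be $p\times r$ matrices of Frobenius norm at most one, with columns $m_a$ and $u_a$. Let $A\in\mathbb R^{rp\times rp}$ be positive semidefinite and $\xi$-diffuse. We call $(M,U,A)$ a *$(k,\xi)$-split* for a random vector $X$ if some relaxation of order $k$ has the following properties. All free vectors range over the unit ball.

- **(S1)** $|\tilde m(a_1,\dots,a_j)-E\prod_sa_s^TX|\le\xi$ for $j\le k$.
- **(S2)** $|\tilde E[q\,\mathrm{He}(u_a,e_2,\dots,e_l)]|\le\xi$ for $1\le l\le k$ and every product $q$ of at most $k$ elements of $\mathcal K$.
- **(S3)** For every $a$ and $e$, some $\xi$-diffuse $F$ satisfies $\|u_a^TSe-\Phi(F)\|\le\xi$.
- **(S4)** $\|u_a^TSu_b-\Phi(A_{ab})\|\le\xi$ and $\|u_a^TSm_b\|\le\xi$ for all $a,b$.

**Lemma 3** *Given $k,\xi,r,\delta$, there are constants $\eta\le\xi$, $T$ and $C$ for which the following holds for all $p\ge2$. The list has at most $p^C$ members. Assume (1), with $n_u\ge Cp$ in version (a) or $n_u\ge Cp^k$ in version (b). Then, with probability at least $1-3\delta/5$ over Steps 1–3:*

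1. *$|c-x_0|\le3\sigma$;*
2. *every $W$ with $\|W\|_F\le1$ can be written as $M+U$ so that, for some pair $(M',A)$ in Step 5, $\|M-M'\|_F\le\xi$ and $(M,U,A)$ is a $(k,\xi)$-split for $X-c$, $X\sim P_\pi$.*

## 4. Selection Through Labeled Data

Lemma 3 holds for every $\pi$. The proportion matters only when $U$ is exchanged for $U'$.

Call $\pi$ *exceptional at level $(k,\xi)$* if
$$\Big|E_y\varphi\big((M+U)^T(X-c)\big)-E_y\varphi\big((M+U')^T(X-c)\big)\Big|>\varepsilon/2 \tag{5}$$
for some class $y$, some $B$-Lipschitz $\varphi:\mathbb R^r\to[0,1]$, some $c$ with $|c-x_0|\le1$, and some $(k,\xi)$-split $(M,U,A)$ for $X-c$ under $P_\pi$. In (5), $X\sim P_y$ and $\mathrm{vec}(U')\sim N(0,A)$ are independent. This definition does not involve the samples.

**Lemma 4** *For $\varepsilon,\delta\in(0,1)$, there are $k_0$ and $\xi_0>0$, depending only on $(r,B,\varepsilon,\delta)$, with the following property. For $k\ge k_0$, $\xi\le\xi_0$, every $p$ and every pair satisfying (1), the exceptional proportions are covered by at most $6/\varepsilon$ intervals of length $\delta$.*

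By the Arzelà–Ascoli theorem there is a finite $\mathcal G_0\subset\mathcal G$, of size bounded in terms of $(r,B,\varepsilon)$, such that every $g\in\mathcal G$ has some $g_0\in\mathcal G_0$ with
$$|L(yg(z))-L(yg_0(z))|\le\varepsilon/20\quad\text{for }y=\pm1,\ |z|^2\le80/\varepsilon. \tag{6}$$
Our estimate $\hat f$ minimizes the empirical risk on the labeled sample over the functions $g_0(W^T(x-c))$, with $g_0\in\mathcal G_0$ and $W$ in the list. Thus $\hat f\in\mathcal F$. Choosing from a finite family that depends only on the inputs is the device of Benedek and Itai (1991).

## 5. Statistical Learning Theory

### 5.1 Assumptions and Theorems

**Assumption A.** (Tails) $P_+$ and $P_-$ satisfy (1), with $\sigma$ known and $p\ge2$.

**Assumption B.** (Sampling) The unlabeled sample is i.i.d. from $P_\pi$. Independently, the labeled and test observations are i.i.d. with class-conditional laws $P_+,P_-$ and any class proportion $\pi_0$, which may equal $\pi$.

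**Theorem 5** *Fix $\sigma,B>0$, $r\ge1$ and $\varepsilon,\delta\in(0,1)$, and let $\mathcal F$ and $L$ be as in Section 2.1. There are a constant $C$ and parameters for Algorithm 1, depending only on $(\sigma,B,r,\varepsilon,\delta)$, for which the following holds.*

*For every pair $(P_+,P_-)$ satisfying Assumption A, there is a set $\mathcal E$, a union of at most $6/\varepsilon$ intervals of length $\delta$, such that under Assumption B, if*
$$\pi\notin\mathcal E,\qquad n_u\ge Cp,\qquad n_l\ge C\log p,$$
*then version (a) gives*
$$P\Big(R(\hat f)\le\inf_{f\in\mathcal F}R(f)+\varepsilon\Big)\ge1-\delta.$$
*Version (b) has the same guarantee using at most $p^C$ unlabeled observations. It builds its list with at most $p^C$ arithmetic operations, Gaussian draws, eigendecompositions and semidefinite programs, each of size at most $p^C$.*

**Corollary 6** *Consider the setting and sample sizes of Theorem 5.*

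1. *Suppose that $\pi$ is drawn, after $(P_+,P_-)$ is fixed, from a density bounded by $D_0$. Then the risk bound holds with probability at least $1-\delta-6D_0\delta/\varepsilon$.*
2. *Suppose that every unit projection of the test input has density at most $D_1$, and use linear classification with $L=L_\psi$ and $B=2D_1/\varepsilon$. If $\pi\notin\mathcal E$, then with probability at least $1-\delta$, $GE(\hat f)$ is within $2\varepsilon$ of the smallest error of any halfspace.*

**Remark:** The final selection uses only Hoeffding's inequality. A supervised classifier trained on separate labels may therefore be added to the candidates. With probability at least $1-\delta$, the selected function then has risk within $\varepsilon$ of that classifier's, even when $\pi\in\mathcal E$ or Assumption A fails.

### 5.2 Theoretical Examples

Three families show that each order in Theorem 5 is necessary. All use linear classification, $L=L_\psi$ and $\pi_0=\pi$, and all satisfy (1) with $\sigma=40$.

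**Gaussian classes:** Let $P_y=N(y\theta,I)$ with $5\le|\theta|\le20$, and $B=1$.

**One relevant coordinate:** On $\{-1,1\}^p$, let $X_j=Y$ for an unknown $j$. The other coordinates are independent of each other and of $Y$, with $P(X_i=1)=\theta_i\in[1/4,3/4]$. Here $B=1$.

**Gaussian halves:** Take $K$ orthogonal subspaces of dimension $\lfloor p/K\rfloor$, and a unit vector $v_i$ in the $i$th. Let $\pi_i=\frac14+\frac{2i-1}{4K}$. Choose subspace $i$ with probability $2(1-\pi_i)/K$ under $P_+$ and $2\pi_i/K$ under $P_-$. Draw a standard Gaussian vector in that subspace, conditioned on $y\,v_i^TX>0$. Here $B=100K^{3/2}$.

**Theorem 7** *There is a universal $c_0>0$ such that the following hold for sufficiently large $p$ and every learning method, whether or not its output is linear. In (i) and (ii), $\pi$ is uniform on $[1/4,3/4]$ and is included in the expectation. In (ii) and (iii), the method may be given the distribution $P_\pi$ exactly.*

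*(i) If $n_l+n_u\le c_0p$, some pair in the first family has $E\,GE(\hat f)\ge0.2$, although $\inf_{\mathcal F}R\le0.01$.*

*(ii) If $n_l\le c_0\log p$, some pair in the second family has $E\,GE(\hat f)\ge0.2$, although $\inf_{\mathcal F}R=0$.*

*(iii) If $p$ is large in terms of $K$ and $n_l\le c_0p/K$, there is a single pair in the third family for which, at each of $\pi_1,\dots,\pi_K$, $GE(\hat f)>\inf_{\mathcal F}R+1/(10K)$ with probability at least $0.9$.*

Part (i) with $n_u=0$ shows that a random proportion does not rescue supervised learning. Part (iii) shows that order $1/\varepsilon$ exceptional intervals are unavoidable in any bound that is uniform in $B$.

## 6. Discussion

For fixed accuracy and margin scale, unlabeled data reduce the worst-case number of labels from order $p$ to order $\log p$, over all pairs of subgaussian classes and at most class proportions. The familiar hard case, in which the inputs are Gaussian and the boundary is arbitrary, requires the proportion to be matched to the classes. Such matching is natural when the label is generated from the input. It is unlikely when the proportion is set independently of the classes. This gives a precise, nonparametric form to the hypothesis of Schölkopf et al. (2012).

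The theorem settles the dependence on the dimension only. Lemma 4 is proved by compactness, so we have no explicit bound on $C$. We do not claim that Algorithm 1 is practical, or that existing transductive machines share its guarantee. The dependence on $\varepsilon$, $\delta$ and $\sigma B$ remains open, as does the extension to heavier tails.

## Appendix A. Technical Proofs

**Proof of Lemma 1:** The proof has four steps.

**Step 1: Consequences of (2).** Taking $\theta=Js$ and exchanging $s$ and $t$ shows that $\Sigma$ is symmetric. Boundedness of $\chi$ shows that $\Sigma\succeq0$. If $\Sigma t=0$, boundedness of $\chi(\theta+\lambda Jt)$ in $\lambda$, for $\theta$ near zero, forces $Ht=0$. Hence $H=H\Sigma^\dagger\Sigma$.

With $a=\Sigma^\dagger H^T\theta$, the joint Fourier transform of $(Z-H\Sigma^\dagger J^TZ,\ J^TZ)$ at $(\theta,t)$ is
$$\chi(\theta+J(t-a))=\chi(\theta)e^{-\iota a^Tb+a^T\Sigma a/2}\cdot e^{\iota t^Tb-t^T\Sigma t/2}.$$
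This proves the independence stated in Section 2.1. Resampling therefore acts on functions as a conditional expectation, and is self-adjoint in $L_2(\mu)$.

**Step 2: Commuting symmetries.** For $t\in\mathbb R^r$, define a positive linear operator on measures by
$$\int\phi\,d(T_i^t\nu)=\int\phi(z+H_it)\exp\big\{-t^T(J_i^Tz-b_i)-t^T\Sigma_it/2\big\}\,d\nu(z).$$
Under $\mu_i$, the exponential weight shifts the Gaussian factor so that $Z$ moves by $-H_it$, and the translation moves it back. Thus $T_i^t\mu_i=\mu_i$.

Let $\bar\mu=\mu_++\mu_-$ and $\alpha=\min_i\min(\pi_i,1-\pi_i)$. Since $\alpha\bar\mu\le\mu_i\le\bar\mu$, positivity gives
$$\alpha\bar\mu\le T_i^t\bar\mu\le\alpha^{-1}\bar\mu\quad\text{for all }t.$$
Direct substitution gives the Weyl-type relation
$$T_i^tT_j^s=\exp\big\{(J_js)^TH_it-(J_it)^TH_js\big\}\,T_j^sT_i^t.$$
Applying both sides to $\bar\mu$ shows that the scalar is at most $\alpha^{-4}$ for all $s,t$. Its exponent is bilinear, so it is zero. The operators therefore commute.

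**Step 3: Additivity.** Fix $t_1,\dots,t_K$ and put $\Delta_i=T_i^{t_i}-I$. For $i\ne j$, the operator $\Delta_i\Delta_j=\Delta_j\Delta_i$ annihilates both $\mu_i$ and $\mu_j$. Since $\pi_i\ne\pi_j$, it annihilates $\mu_y$. For every $\mathcal I\subset\{1,\dots,K\}$ we obtain
$$0\le\Big(\prod_{i\in\mathcal I}T_i^{t_i}\Big)\mu_y=\mu_y+\sum_{i\in\mathcal I}\Delta_i\mu_y. \tag{7}$$
Let $w_i$ be a bounded Borel version of $d\mu_y/d\mu_i$. Invariance of $\mu_i$ gives $T_i^t\mu_y=w_i(\cdot-H_it)\mu_i$. So the density of $\Delta_i\mu_y$ with respect to $\bar\mu$ is
$$h_i(z,t_i)=\big(w_i(z-H_it_i)-w_i(z)\big)\frac{d\mu_i}{d\bar\mu}(z).$$
At each $z$, apply (7) to the set of indices with $h_i(z,t_i)<0$. Writing $h^-$ for the negative part, we get
$$\sum_ih_i(z,t_i)^-\le\frac{d\mu_y}{d\bar\mu}(z)\quad\text{for }\bar\mu\text{-almost every }z. \tag{8}$$

**Step 4: Averaging.** By Fubini's theorem, for almost every $z$, (8) holds for Lebesgue-almost every $(t_1,\dots,t_K)\in\prod_i\mathrm{range}(\Sigma_i)$. Given $z$, take $t_i=\Sigma_i^\dagger(J_i^Tz-\zeta_i)$ with independent $\zeta_i\sim N(b_i,\Sigma_i)$. These have a joint density on that product, and $z-H_it_i$ is the resampled point.

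By self-adjointness, $E_{t_i}h_i(z,t_i)$ is the density of $\mu_y^{(i)}-\mu_y$. Jensen's inequality and (8) give
$$\sum_i(\mu_y^{(i)}-\mu_y)^-(\mathbb R^n)\le\mu_y(\mathbb R^n).$$
Each difference has total mass zero, so this is the assertion. ∎

**Proof of Lemma 2:** We use two published results besides van Handel's theorem.

- Hua, Song and Tudose (2026, Proposition 3.3): if a finitely supported $X'$ is dominated in convex order by $(1-\gamma)N(0,I)$ for some $\gamma\in(0,1)$, it can be coupled with a standard Gaussian $G'$ so that $E(G'\mid X')=X'$ and each conditional law of $G'$ has a log-concave density with respect to $N(0,I)$.
- Caffarelli (2000): such a conditional law is the image of $N(0,I)$ under a 1-Lipschitz map.

Let $s$ be a random sign independent of $X$. Then $sX$ is centered, so it is dominated in convex order by $N(0,I)$. For $n\ge2$ let $X_n'=(1-1/n)E(sX\mid\mathcal A_n)$, where the finite σ-fields $\mathcal A_n$ increase to the one generated by $sX$. The first result applies to $X_n'$, and $sX_n'\to X$ in every $L_q$.

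Given $(X,s)$, realize $G'$ as $\Psi(\beta_1)$, where $\beta$ is an independent Brownian motion and $\Psi$ is the Lipschitz map belonging to the value of $X_n'$. As in Lemma 2.3 of Hua, Song and Tudose (2026), Itô's formula gives
$$G'=X_n'+\int_0^1\Theta_t\,d\beta_t,\qquad\|\Theta_t\|_{op}\le1.$$
Put $S=I-\int_0^1\Theta_t\Theta_t^Tdt$, so that $0\preceq S\preceq I$, and put $G=sG'$. The exponential martingale, conditionally on $(X,s)$, yields
$$Ee^{a^TsX_n'}=E\exp\big(a^TG-|a|^2/2+a^TSa/2\big).$$
Comparing multilinear coefficients gives (3) for the moments of $sX_n'$, with a true expectation in place of $\tilde E$.

Take $\Gamma=S^{1/2}$ and $\Lambda=(I-S)^{1/2}$. Even polynomials agree at $G$ and $G'$, so this expectation is a relaxation. Its value on each monomial is bounded uniformly in $n$, and a subsequential limit proves the lemma. ∎

**Two inequalities for relaxations.** For $\deg q\le2k$ and $l\le k$,
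$$\|q\,\Phi(A)\|\le\|A\|_*\|q\|,\qquad\big\|\tilde E[q\,\mathrm{He}_l(G)]\big\|_F\le\sqrt{l!}\,\|q\|. \tag{9}$$
For the first, it suffices to take $A=ab^T$ with unit $a,b$. Lagrange's identity gives $\tilde Eq^2(a^TSb)^2\le\tilde Eq^2|\Gamma^Ta|^2|\Gamma^Tb|^2$. The constraint $|\Gamma^Tb|^2=1-|\Lambda^Tb|^2$, and its analogue for $a$, bound this by $\tilde Eq^2$.

For the second, $\langle Q,\mathrm{He}_l(G)\rangle^2$ is an even polynomial for every tensor $Q$. Its value under $\tilde E$ is therefore the Gaussian one, which is at most $l!\|Q\|_F^2$. Now apply the Cauchy–Schwarz inequality.

In particular, $\mathcal K$ lies in the unit ball of $\mathcal S$. Also $\langle\rho,\Phi(A)\rangle=\mathrm{tr}(S[\rho]A)$, so $\|S[\rho]\|_{op}\le\|\rho\|$.

**Proof of Lemma 3:** Throughout, constants depend only on $(k,\xi,r,\delta)$.

**Step 1: Centering and moments.** By (1), $E(v^T(X-x_0))^2\le4\sigma^2$ for unit $v$. Hence $|EX-x_0|\le2\sigma$, and Chebyshev's inequality gives $|c-x_0|\le3\sigma$ with probability at least $1-\delta/5$. On this event, $X-c$ satisfies the tail bound about the origin with parameter $6\sigma=\sigma_0$. Condition on $c$, and write $X$ for $X-c$.

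In version (a), choose $T\ge1$ so that clipping changes each moment by at most $\eta/2$. For a half-sample of size $n$, symmetrization and contraction give
$$E\sup_{|v|\le1}\big|(\hat E-E)[v^TX]_T^j\big|\le8kT^k\sqrt{p/n}.$$
In version (b), $E\|(\hat E-E)X^{\otimes j}\|_F^2\le E|X|^{2j}/n=O(p^k/n)$.

In either case, with probability at least $1-\delta/5$, all the empirical quantities in Step 2 of the algorithm are within $\eta$ of the true moments. The program is then feasible by Lemma 2. Any solution satisfies $|\tilde m(v,\dots,v)-E(v^TX)^j|\le2\eta$ on the unit ball. Polarization gives (S1) with error $2e^k\eta$.

**Step 2: The net.** That bounded quadratic forms have complexity of order $\log p$ is familiar from quantum learning and norm estimation (Aaronson, 2007; Brandão and Harrow, 2015). We give a direct argument.

For an orthonormal basis $(\rho_\alpha)$ of $\mathcal S$, Parseval's identity gives $\sum_\alpha S[\rho_\alpha]^2=\tilde ES^2\preceq I$. Let $Z$ be standard Gaussian in $\mathcal S$. The matrix Gaussian series inequality (Tropp, 2015, Theorem 4.1.1) gives
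$$E\sup_{\kappa\in\mathcal K}\langle Z,\kappa\rangle=E\Big\|\sum_\alpha Z_\alpha S[\rho_\alpha]\Big\|_{op}\le\sqrt{2\log(2p)}.$$
Fix $\kappa\in\mathcal K$ and let $\hat\kappa$ be the projection of $\kappa+Z/t$ onto $\mathcal K$. Then $\|\hat\kappa-\kappa\|^2\le\langle Z,\hat\kappa-\kappa\rangle/t$, whose mean is at most $\eta^2/18$. So $\|\hat\kappa-\kappa\|\le\eta/3$ with probability at least $1/2$.

The likelihood ratio of $Z+t\kappa$ to $Z$ has second moment at most $e^{t^2}$. By the Cauchy–Schwarz inequality, each draw in the algorithm lands within $\eta/3$ of $\kappa$ with probability at least $q_0$.

It follows that a maximal subset of $\mathcal K$ with distances above $2\eta/3$ has at most $1/q_0$ points. With probability at least $1-\delta/5$, each of them has a draw within $\eta/3$. Then $\mathcal N$ is an $\eta$-net of $\mathcal K$.

**Step 3: Counting and choosing the subspace.** The size of $\mathcal N$ is polynomial in $p$, and hence so are those of $\mathcal D$ and $\mathcal V$. By (9), members of $\mathcal D$ have dimension at most $\max(k!/\eta^2,rd)$. Since $\mathrm{tr}\,\tilde E[S\Pi_VS]\le\dim V$, we have $\dim V^+\le\dim V/\eta^2$. Thus members of $\mathcal V$ have bounded dimension, the grids have bounded size, and the list has at most $p^C$ members.

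We now use an energy increment, in the manner of Frieze and Kannan (1999). Given $W$, start from $V_0=\{0\}$ and put $U_s=W-\Pi_{V_s}W$. Choose $D_s\in\mathcal D$ to maximize $\|\Pi_{D}U_s\|_F$, and let $V_{s+1}=V_s+V_s^++D_s$. The numbers
$$\|\Pi_{V_{s+1}}U_s\|_F^2=\|\Pi_{V_{s+1}}W\|_F^2-\|\Pi_{V_s}W\|_F^2$$
sum to at most one. One of them, with $s\le\lceil\eta^{-2}\rceil$, is therefore at most $\eta^2$. Take $V=V_s$, $M=\Pi_VW$ and $U=W-M$. Then
$$\|\Pi_DU\|_F\le\eta\quad\text{for every }D\in\mathcal D\cup\{V^+\}. \tag{10}$$
Let $M'$ be the grid point for $M$. Then $\tau:=1-\|M'\|_F^2\ge\|U\|_F^2$.

**Step 4: (S2) and the second half of (S4).** Replace each factor of $q$ by a nearest net point. By (9), this changes $q$ by at most $k\eta$ in norm. For the new product, use (10) with a subspace of type 1. The quantity in (S2) is thus at most $(k+2)\sqrt{k!}\,\eta$.

Splitting $u_a$ along $V^+$ and its orthogonal complement gives $\|u_a^TSm_b\|\le2\eta$.

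**Step 5: (S3).** Let $F^*$ minimize $\|u_a^TSe-\Phi(F)\|$ over the convex set of $(1/d)$-diffuse matrices, and let $\rho=u_a^TSe-\Phi(F^*)$. Choose $\rho'\in\mathcal N-\mathcal N$ within $2\eta$ of $\rho$. By optimality, every $(1/d)$-diffuse $F$ satisfies
$$\|\rho\|^2\le\langle\rho,\ u_a^TSe-\Phi(F)\rangle\le u_a^TS[\rho']e-\mathrm{tr}(S[\rho']F)+4\eta.$$
Order the eigenpairs $(\lambda_i,v_i)$ of $S[\rho']$ by decreasing $|\lambda_i|$, treating missing ones as zero. Take $F=d^{-1}\sum_{i\le d}\mathrm{Sign}(\lambda_i)v_iv_i^T$, so that the trace is at least $|\lambda_{d+1}|$. By (10) for type 2, the first term is at most $2\eta+|\lambda_{d+1}|$. Hence $\|\rho\|^2\le6\eta$.

**Step 6: The first half of (S4).** Let $A^*$ minimize $\sum_{a,b}\|u_a^TSu_b-\Phi(A_{ab})\|^2$ subject to (4). Its residuals $\rho_{ab}$ form a symmetric array. Approximate them within $2\eta$ by a symmetric array $(\rho_{ab}')$ from $\mathcal N-\mathcal N$. Put $\mathbf S=(S[\rho_{ab}'])$ and $\omega=\mathrm{vec}(U)$. As in Step 5, every $A$ satisfying (4) has
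$$\sum_{a,b}\|\rho_{ab}\|^2\le\omega^T\mathbf S\omega-\mathrm{tr}(\mathbf SA)+4r^2\eta.$$
Order the eigenpairs of $\mathbf S$ by decreasing eigenvalue, and take $A=(\tau/d)\sum_{i\le d,\ \lambda_i>0}v_iv_i^T$. The trace is at least $\tau(\lambda_{d+1})_+$. Since $\|\mathbf S\|_{op}\le2r$, (10) for type 3 gives $\omega^T\mathbf S\omega\le2r\eta^2+\tau(\lambda_{d+1})_+$. So the sum is at most $6r^2\eta$.

Now choose $\kappa_{ab}\in\mathcal N$ within $\eta$ of $u_a^TSu_b$. The matrix that the algorithm computes for $M'$ and $(\kappa_{ab})$ has error at most $r\sqrt{6\eta}+2r\eta$ in (S4).

All the errors above are at most $\xi$ when $\eta$ is small enough. ∎

A split yields an approximate version of Stein's identity for the Gaussian distribution. In it, diffuse quadratic forms act as constants and supply the covariances. Write $Z_e=e^TX$ and $Q_F=X^TFX$.

**Lemma 8** *Let $(M,U,A)$ be a $(k,\xi)$-split for $X$, with $\xi\le1$, and let $u$ be a column of $U$. Let $e_1,\dots,e_j$ lie in the unit ball. Let $F_1,\dots,F_j$ and $C_1,\dots,C_{j'}$ be $\xi$-diffuse, with $\|u^TSe_s-\Phi(F_s)\|\le\xi$. If $1+j+2j'\le k$, then*
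$$E\Big[Z_u\prod_sZ_{e_s}\prod_tQ_{C_t}\Big]=\sum_sE\Big[Q_{F_s}\prod_{s'\ne s}Z_{e_{s'}}\prod_tQ_{C_t}\Big]+O(\sqrt\xi),$$
*where the constant depends only on $j$ and $j'$.*

**Proof:** We first show that for vectors $a_s$ in the unit ball and $\xi$-diffuse $C_t$, with total degree at most $k$,
$$E\Big[\prod_sZ_{a_s}\prod_tQ_{C_t}\Big]=\sum_{\mathcal M}\tilde E\Big[\prod_t\Phi(C_t)\prod_{\{s,s'\}\in\mathcal M}a_s^TSa_{s'}\cdot\mathrm{He}(a_s:s\text{ unmatched})\Big]+O(\sqrt\xi). \tag{11}$$
Here $\mathcal M$ ranges over partial matchings of the $a_s$ alone.

Write $C_t=E[b_tb_t'^T]$, where the pairs $(b_t,b_t')$ are independent. Each equals a pair of singular vectors of $C_t$ with probability the corresponding singular value, and is $(0,0)$ otherwise. Then $Eb_tb_t^T\preceq\xi I$ and $Eb_t'b_t'^T\preceq\xi I$.

Apply (S1) and (3) to all the vectors $a_s,b_t,b_t'$, and average over the pairs. Matchings that join every $b_t$ to $b_t'$ give the sum in (11). Any other matching, with $l$ unmatched vectors, is of one of two kinds.

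- Some $b\in\{b_t,b_t'\}$ is joined to a vector $z$ outside its pair. By (9), the term is at most $\sqrt{l!}\,\|b^TSz\|$ in absolute value. As $b$ and $z$ are independent, $E_b\|b^TSz\|^2\le\xi\,\tilde E|Sz|^2\le\xi$.
- For some $t$, both $b_t$ and $b_t'$ are unmatched. The product $q$ of the matched factors does not involve that pair. The term is at most $\|\mathbf T^Tb_t\|$ in absolute value, where $\mathbf T$ is $\tilde E[q\,\mathrm{He}_l(G)]$ viewed as a $p\times p^{l-1}$ matrix. By (9), this has mean square at most $\xi\,l!$.

This proves (11). Now apply it to the left side of the lemma. Terms with $u$ unmatched are at most $\xi$ by (S2). In terms that join $u$ to $e_s$, replace $u^TSe_s$ by $\Phi(F_s)$, at a cost of $O(\xi)$ by (9). What results is exactly the sum in (11) for the $s$th expectation on the right side. ∎

**Proof of Lemma 4:** Let $K=\lfloor4/\varepsilon\rfloor+1$. It suffices to rule out $K$ exceptional points in $[\delta/2,1-\delta/2]$ at mutual distance at least $\delta/2$. Indeed, intervals centered at a maximal separated set, together with two end intervals, then give a cover of size at most $4/\varepsilon+2\le6/\varepsilon$.

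Suppose instead that such points $\pi_1,\dots,\pi_K$ exist along a sequence of problems with $k\to\infty$ and $\xi\to0$. The dimension may vary along the sequence, and we suppress its index. Translate so that $x_0=0$. Let $y_i$, $\varphi_i$, $c_i$ and $(M_i,U_i,A_i)$ witness (5) at $\pi_i$.

**Step 1: Reduction to a fixed dimension.** Let $e_1,\dots,e_n$, with $n=2Kr$, list the columns of all the $M_i$ and $U_i$. Put $Z=(e_s^TX)_{s\le n}$ and $z_i=(e_s^Tc_i)_{s\le n}$. Let $J_i$ be the coordinate embedding with $J_i^TZ=U_i^TX$, and put $b_i=J_i^Tz_i$.

Define a random $n\times r$ matrix $H_i$ by $(H_i)_{sa}=X^TF_{isa}X$. Here $F_{isa}$ is supplied by (S3) for the $i$th split, the column $u_{i,a}$ and the vector $e_s$. By (S4), we may make two specific choices:

- $F_{isa}=(A_i)_{ab}$ when $s$ is the position of $u_{i,b}$;
- $F_{isa}=0$ when $s$ is the position of a column of $M_i$.

Blocks of a diffuse matrix are diffuse, so the first choice is allowed. Write $H=(H_1,\dots,H_K)$.

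By (1), $E_y\exp\{(v^TX)^2/4\}\le3$ for unit $v$. The singular value decomposition and convexity give $E_y\exp(|X^TFX|/4)\le3$ whenever $\|F\|_*\le1$. Thus $(Z,H)$ has a fixed dimension and a uniformly bounded exponential moment.

Pass to a subsequence along which its laws under $P_\pm$ converge, with all moments, to laws $\mu_\pm$. We may also assume that the $y_i$ are constant, that $\pi_i$ and $z_i$ converge, and that the $\varphi_i$ converge locally uniformly. The limiting proportions are distinct and lie in $(0,1)$. Let $\mu_i$ be the corresponding mixtures, with expectations $E_i$.

**Step 2: The limit has Gaussian factors.** For $\xi$-diffuse $F$, the difference between $(X-c_i)^TF(X-c_i)$ and $X^TFX$ is $O(\xi)$ in every $L_q$. Apply Lemma 8 to $X-c_i$ under $P_{\pi_i}$. Its vectors $e_s$ and matrices $C_t$ are arbitrary, so they may come from any of the $K$ splits. In the limit, for every polynomial $q$,
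$$E_i\big[(J_i^TZ-b_i)\,q(Z,H)\big]=E_i\big[H_i^T\nabla_zq(Z,H)\big].$$
Consider the function
$$(\theta,\lambda)\mapsto E_i\big[(J_i^TZ-b_i-\iota H_i^T\theta)\,e^{\iota\theta^TZ+\iota\langle\lambda,H\rangle}\big].$$
The exponential moment makes it analytic in a strip about the real space. The polynomial identity says that its Taylor series at zero vanishes. So it is identically zero.

Let $\nu$ be the marginal of $H$ under $\mu_++\mu_-$, a measure of mass two. Disintegrate $\mu_y(dz,dH)=\mu_y^H(dz)\,\nu(dH)$, so that $\mu_+^H+\mu_-^H$ has mass one. Use Fourier uniqueness in $\lambda$ for rational $\theta$, and then continuity in $\theta$. For $\nu$-almost every $H$, the Fourier transform $\chi_i$ of $\pi_i\mu_+^H+(1-\pi_i)\mu_-^H$ satisfies
$$J_i^T\nabla\chi_i(\theta)=(\iota b_i-H_i^T\theta)\chi_i(\theta)\quad\text{for all }\theta\text{ and }i.$$
Integrating along the line $\theta+sJ_it$ gives (2). Hence $(J_i,H_i,b_i)$ is a Gaussian factor of this mixture.

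**Step 3: Contradiction.** The rows of $H_i$ that belong to $M_i$ are zero. Resampling the $i$th factor therefore leaves those coordinates unchanged, and replaces $J_i^TZ-b_i$ by a fresh $N(0,J_i^TH_i)$ vector.

Before the limit, $U_i'^T(X-c_i)$ is, given $X$, centered Gaussian with covariance entries $(X-c_i)^T(A_i)_{ab}(X-c_i)$. This matrix differs from $J_i^TH_i$ by $O(\xi)$ in every $L_q$. So the difference in (5) converges to
$$\int\!\!\int\phi_i\,d\big(\mu_{y_i}^H-(\mu_{y_i}^H)^{(i)}\big)\,\nu(dH),$$
where $\phi_i(z)\in[0,1]$ is $\varphi_i$ evaluated at the sum of the $M_i$ and $U_i$ blocks of $z-z_i$.

By Lemma 1, applied for both values of $y$, the absolute values of the $K$ inner integrals sum to at most one. Integrating against $\nu$ gives $K\varepsilon/2\le2$, contrary to the choice of $K$. ∎

**Proof of Theorem 5:** Take $k=k_0$ from Lemma 4, and $\xi\le\min(\xi_0,1)$ with $6B\sqrt\xi\le\varepsilon\delta/50$. Let $\mathcal E$ be the cover from that lemma, and let $\pi\notin\mathcal E$. Work on the event in Lemma 3.

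Write $R(g,W)$ for the risk of $g(W^T(x-c))$. Since $\mathcal G$ is closed under translation, these functions exhaust $\mathcal F$. In both classes, $E|W^T(X-c)|^2\le4\|W\|_F^2$. Hence $W\mapsto R(g,W)$ is $2B$-Lipschitz. By (6) and Markov's inequality, some $g_0\in\mathcal G_0$ and some $W$ in the unit ball satisfy
$$R(g_0,W)\le\inf_{\mathcal F}R+\varepsilon/5.$$

Take $M,U,M',A$ from Lemma 3. They are determined before the draw $U'$ in Step 5. As $\pi$ is not exceptional, (5) fails for $\varphi=L(yg_0(\cdot))$ in each class $y$. Whatever $\pi_0$ is,
$$E_{U'}R(g_0,M+U')\le R(g_0,W)+\varepsilon/2.$$

By the Gaussian Poincaré inequality, a 1-Lipschitz function of $U'$ has variance at most $\|A\|_{op}\le\xi$. By (4), $E\|M'+U'\|_F\le1$. The final projection therefore moves $M'+U'$ by at most $\sqrt\xi$ on average. The resulting list member $W'$ satisfies
$$E\big|R(g_0,W')-E_{U'}R(g_0,M+U')\big|\le2B(\sqrt\xi+\xi+\sqrt\xi)\le\varepsilon\delta/50.$$
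With probability at least $1-\delta/5$, it follows that $R(g_0,W')\le\inf_{\mathcal F}R+4\varepsilon/5$.

The number $N$ of candidate functions is polynomial in $p$, and they are independent of the labeled sample. If $n_l\ge50\varepsilon^{-2}\log(10N/\delta)$, Hoeffding's inequality puts all their empirical risks within $\varepsilon/10$ of the true risks, with probability at least $1-\delta/5$. Then $R(\hat f)\le\inf_{\mathcal F}R+\varepsilon$. The failure probabilities sum to at most $\delta$.

In version (b), the moment fit, the projections onto $\mathcal K$ and the minimizations in Step 5 are semidefinite programs of polynomial size. The counting in Lemma 3 bounds their number and that of the remaining operations. ∎

**Proof of Corollary 6:** The set $\mathcal E$ has Lebesgue measure at most $6\delta/\varepsilon$, which gives the first part. For the second, let $f(x)=B(v^Tx+b)$ with $|v|=1$. Then $R(f)\le GE(f)+P(|f(X)|<1)\le GE(f)+\varepsilon$, while $GE(\hat f)\le R(\hat f)$. ∎

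## Appendix B. Verification of the Theoretical Examples

This appendix proves Theorem 7. Condition (1) holds with $x_0=0$ in the first and third families, by the Gaussian tail bound. In the second it follows from Hoeffding's inequality, with $x_{0,j}=0$ and $x_{0,i}=2\theta_i-1$ for $i\ne j$.

**Gaussian classes:** The function $\theta^Tx/|\theta|$ has risk at most $P(N(5,1)<1)<0.01$.

Reveal $\pi$ and the labels of all $n=n_l+n_u$ observations, and draw $\theta\sim N(0,100I/p)$. The posterior is spherical Gaussian, with a mean $\bar\theta$ satisfying $E|\bar\theta|^2\le10^4n/p$. The predictive laws of the two classes are Gaussian, with means $\pm\bar\theta$ and a common covariance at least $I$. Their total variation distance is at most $|\bar\theta|$.

For $n\le10^{-6}p$, every method thus has average error at least $(1-E|\bar\theta|)/4\ge0.225$. Since $P(5\le|\theta|\le20)\to1$, part (i) follows.

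**One relevant coordinate:** The function $x_j$ has risk zero.

Draw $j$ uniformly, and draw the $\theta_i$, $i\ne j$, independently and uniformly from $[1/4,3/4]$. The pair $(P_+,P_-)$ is then independent of $\pi$. Put $\theta_j=\pi$. The law $P_\pi$ is the product measure with parameter vector $\theta$, and $\theta$ is independent of $j$.

Given $P_\pi$, the labeled sample and the test input, $j$ is uniform on the set $\mathcal C$ of coordinates that agree with all the labels. Given $j$ and the labels, each other coordinate belongs to $\mathcal C$ independently, with probability at least $4^{-n_l}$. If $n_l\le(\log p)/3$, then $|\mathcal C|\to\infty$ in probability.

The posterior probability that the test label is $1$ is the fraction of coordinates in $\mathcal C$ at which the test input equals $1$. Given $\theta$ and the labeled sample, this fraction has mean in $[1/4,3/4]$ and variance at most $1/(4|\mathcal C|)$. Every method therefore has average error at least $1/4-o(1)$, which proves (ii).

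**Gaussian halves:** The function $BK^{-1/2}\sum_iv_i^Tx$ has risk at most $\sqrt K/B=0.01/K$.

In each subspace, fix a set of at least $e^{c_1p/K}$ unit vectors with pairwise inner products at most $0.1$, where $c_1>0$ is universal. Random unit vectors provide such a set. The corresponding halfspaces disagree pairwise on Gaussian mass greater than $0.46$. Draw the $v_i$ independently and uniformly from these sets.

At $\pi=\pi_i$, the two halves in subspace $i$ have equal weight. So $P_{\pi_i}$ does not depend on $v_i$, and it gives that subspace mass $4\pi_i(1-\pi_i)/K\ge3/(4K)$.

Condition on the other $v_j$, on all inputs, and on the method's randomness. There are then at most $2^{n_l}$ possible outputs. Each is within Gaussian disagreement $0.23$ of at most one halfspace in the $i$th set. Except with probability $2^{n_l}e^{-c_1p/K}$, the error is therefore at least $0.23\cdot3/(4K)>0.17/K$.

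For small $c_0$ and large $p$, these $K$ probabilities sum to less than $0.1$. Some fixed choice of $(v_1,\dots,v_K)$ then has the same property, which proves (iii). ∎
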